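\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{Why Does Gradient EM Need $\sqrt d$ Separation?\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient EM can learn a well-separated Gaussian mixture from a random start if it is given extra components. Zhang, Zhou, Xu, Fazel and Du recently proved that in dimension $d$ a separation of $d^{0.5-\epsilon}$ is not enough: the loss stays bounded away from zero for exponentially many steps. We give a short, self-contained proof of their theorem. It follows the distances from the fitted means to the true means, and it compares two fitted components by exchanging two coordinates of a Gaussian vector. The same proof gives more. For fixed true weights and a fixed number of fitted components, the algorithm still fails at separation $c\sqrt d$ for a constant $c>0$, and its loss is at least a constant times the squared separation.
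\end{abstract}

\section{Introduction}

The \emph{Expectation-Maximization (EM)} algorithm \cite{dlr} is the standard way to fit a \emph{Gaussian mixture model (GMM)}. Whether it succeeds from a random start depends on how far apart the true components are. We study this dependence for identity covariances in $\R^d$. Writing $\phi(\mu;\cdot)$ for the density of $\calN(\mu,I_d)$, the ground truth and the fitted model are
\[
p^*(x)=\sum_{j=1}^m\pi_j^*\phi(\mu_j^*;x),\qquad
p(x)=\sum_{i=1}^n\pi_i\phi(\mu_i;x).
\]
The \emph{separation} is $\Delta:=\min_{j\ne l}\|\mu_j^*-\mu_l^*\|$.

\paragraph{EM and gradient EM.}
Both algorithms divide each point $x$ among the fitted components in the proportions
\[
\psi_i(x):=\pi_i\phi(\mu_i;x)/p(x).
\]
EM then moves $\mu_i$ to the centroid of the mass it received. Gradient EM takes only a small step in that direction.

With $n=m$, both can fail even on well-separated mixtures \cite{jin}. With logarithmic over-parameterization and $\Delta=\Omega(\sqrt d)$, gradient EM converges globally, under some further assumptions \cite{zhou}. Zhang, Zhou, Xu, Fazel and Du \cite{zhang} showed that the exponent $1/2$ cannot be lowered. The mechanism they found is easy to describe. A fitted mean drawn from the heaviest true component approaches the true means faster than its competitors. It takes over all the data, and the competitors stop moving. Their proof, the only one we know of, uses more than twenty lemmas, organized around three inductions with five, nine and five invariants. This raises a question:

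\begin{center}
\emph{Does the lower bound have a proof as simple as its mechanism?}
\end{center}

We give such a proof. It rests on three estimates for a single iteration. A fitted mean moves at a speed proportional to the mass it receives. A distant mean receives almost no mass. Among nearly orthogonal means, the nearest receives strictly more than any other.

\subsection{Related Work}

\paragraph{The separation lower bound.}
The theorem, the equilateral instance and the mechanism above are due to \cite{zhang}. We also follow that paper in grouping the fitted means by the component they were drawn from, and in using the bounded density of the chi distribution to give one of them a head start. The analysis of the dynamics is different, and no result of \cite{zhang} is used in it. We need no Stein-type formula for the gradient, no projection to a low-dimensional subspace, no orthogonalization of the means and no bounds on $\E[\psi_i\psi_k]$. We identify a winner in one group instead of in every group.

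\paragraph{Analysis of EM and gradient EM.}
Dasgupta and Schulman \cite{ds} analyzed an over-parameterized variant of EM in high dimensions. Bounding membership weights through distances, and the starvation of some centers, already appear in their work. Xu, Fazel and Du \cite{xfd} showed that means placed at distance of order $\sqrt d$ from a single true mean can remain far away for exponentially long. Our second stage, like the last stage in \cite{zhang}, is a trap of this kind.

\paragraph{Tools.}
The exchange of coordinates in Lemma~\ref{lm:near} is a quantitative form of a classical argument from ranking and selection; see \cite{hps}. Comparing Gaussians with nearby covariances in total variation is standard \cite{dmr}. Lemma~\ref{lm:far} applies Chernoff's method \cite{chernoff} to a likelihood ratio. Lemma~\ref{lm:loss} uses Bhattacharyya coefficients, as is common in entropy bounds for mixtures \cite{kt}.

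\section{Preliminaries}

We analyze the population hybrid algorithm of \cite{zhang}, which applies EM to the weights and gradient EM to the means. It starts from $\pi_i^{(0)}=1/n$ and independent samples $\mu_i^{(0)}\sim p^*$. With step size $\eta$, one iteration is
\begin{equation}\label{eq:alg}
\pi_i'=\E_{x\sim p^*}[\psi_i(x)],\qquad
\mu_i'=\mu_i-\eta\nabla_{\mu_i}\calL=\mu_i+\eta\,\E_{x\sim p^*}[\psi_i(x)(x-\mu_i)],
\end{equation}
where $\calL(\pi,\mu):=D_{KL}(p^*\Vert p)$ is the loss. Unmarked quantities belong to the current time $t$, and primed ones to time $t+1$. Indices $i,k\in[n]$ refer to fitted components and $j\in[m]$ to true ones. Define the \emph{distances}, \emph{shares} and \emph{masses}
\[
r_{ij}:=\|\mu_i-\mu_j^*\|,\qquad
w_{ij}:=\E_{x\sim\calN(\mu_j^*,I_d)}[\psi_i(x)],\qquad
w_i:=\sum_j\pi_j^*w_{ij}.
\]
Thus $\sum_iw_{ij}=1$ and $\pi_i'=w_i$.

\section{Main results}

Let $m\ge2$, and suppose that the true weights are positive and that $\pi_1^*$ is strictly the largest. Put
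\[
\pi^*_{\min}:=\min_j\pi_j^*,\qquad
\rho:=\min\Big\{\pi^*_{\min},\ \pi_1^*-\max_{j\ge2}\pi_j^*\Big\},\qquad
N:=\frac{100n}{\rho}.
\]

\begin{theorem}\label{thm:main}
Let $n\ge\frac{3}{\pi^*_{\min}}\log m$ and $0<\eta\le d^{-1/2}$. Suppose that all pairwise distances between the true means equal $\Delta$, where
\begin{equation}\label{eq:range}
N^7d^{1/4}\le\Delta\le N^{-7}\sqrt d.
\end{equation}
Then with probability at least $1-1/m$, the iterates of \eqref{eq:alg} satisfy
\[
\calL(\pi^{(t)},\mu^{(t)})\ge\frac{(1-\pi_1^*)\Delta^2}{20}
\qquad\text{for all }t\le e^{d/100}/\eta.
\]
\end{theorem}

The main theorem of \cite{zhang} follows at once. We state it without its constant factor $C_0\ge1$ and its additional threshold $d_0(\epsilon)$ in the dimension condition, since neither is needed.

\begin{corollary}[Main theorem of \cite{zhang}]\label{cor:main}
Let $n\ge\frac{3}{\pi^*_{\min}}\log m$, $0<\epsilon\le0.01$ and $d\ge(100n/\rho)^{15/\epsilon}$. There are true means at pairwise distance $d^{0.5-\epsilon}$ with the following property. For any $0<\eta\le1/(n^{10}d^{0.6})$, with probability at least $1-1/m$, we have $\calL(\pi^{(t)},\mu^{(t)})\ge(1-\pi_1^*)^2/3$ for all $t\le e^{d/100}/\eta$.
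\end{corollary}

\begin{proof}
Let $\Delta=d^{0.5-\epsilon}$ and $\mu_j^*=\Delta e_j/\sqrt2$. Both $\sqrt d/\Delta$ and $\Delta/d^{1/4}$ are at least $d^\epsilon\ge N^{15}$, so Theorem~\ref{thm:main} applies. Its conclusion suffices because $\Delta^2/20\ge1$.
\end{proof}

\begin{remark}
Fix $n$ and the true weights, and let $d$ grow. Theorem~\ref{thm:main} covers $\Delta=\sqrt d/\log d$, a case left open in \cite{zhang}, and also $\Delta=c\sqrt d$ with $c=N^{-7}$. The positive result of \cite{zhang} gives exponentially small loss when $\Delta\ge10\sqrt d$. In the setting of that paper, the required separation is therefore $\sqrt d$ up to a factor independent of $d$.
\end{remark}

Section~\ref{sec:sketch} divides the argument into four lemmas. The appendices contain the complete proofs.

\section{Proof sketch of Theorem~\ref{thm:main}}\label{sec:sketch}

From now on we assume the hypotheses of Theorem~\ref{thm:main}. The algorithm commutes with translations, so we take $\mu_1^*=0$. Set
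\[
h:=\eta\sqrt d\le1,\qquad \gamma:=N^{-5},\qquad H:=\sqrt{d+\Delta^2}-\sqrt d.
\]
Since $\Delta^2/(3\sqrt d)\le H\le\Delta^2/(2\sqrt d)$, the hypotheses give
\begin{equation}\label{eq:scales}
m\le n\le\frac N{100},\qquad
\frac{\pi_j^*}{n}\ge\frac\rho n\ge\frac1N,\qquad
d\ge N^{56},\qquad
N^{13}\le H\le N^{-7}\Delta.
\end{equation}
All numerical comparisons below follow from \eqref{eq:range} and \eqref{eq:scales}.

\subsection{Initialization}

Let $S_j$ be the set of fitted indices drawn from true component $j$. For $i\in S_j$, write $\mu_i^{(0)}=\mu_j^*+z_i$.

\begin{lemma}\label{lm:init}
With probability at least $1-1/m$, after relabeling the fitted components, the following hold at time $0$.
\begin{enumerate}[label=\textup{(I\arabic*)},nosep]
\item Every $S_j$ is nonempty.
\item $|\langle z_i,z_k\rangle-d\,\one\{i=k\}|\le N^2\sqrt d$ for all $i,k$.
\item $|r_{ij}-\sqrt d-H\one\{i\notin S_j\}|\le N^2$ for all $i,j$.
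\item $1\in S_1$, and $r_{k1}\ge r_{11}+N^{-3}$ for all $k\in S_1\setminus\{1\}$.
\end{enumerate}
\end{lemma}

So each group starts about $H$ closer to its own true mean than the other groups do, and component $1$ has a small head start within $S_1$. We assume (I1)--(I4) in both stages below, which are deterministic. For $k\ge2$, define the \emph{lead} of component $1$ over component $k$ at $\mu_j^*$ as
\[
g_{kj}:=r_{kj}-r_{1j}.
\]

\subsection{Stage 1}

\begin{lemma}\label{lm:stage1}
Let $T:=\lfloor\Delta/h\rfloor$. For $t\le T$ we have $|r_{ij}-\sqrt d|\le3\Delta$ for all $i,j$. At time $T$, we have $\pi_1\ge1/N$ and $g_{kj}\ge2d^{1/4}$ for all $k\ge2$ and all $j$.
\end{lemma}

Seen from a fitted mean, the true means all lie in almost the same direction. One step therefore shortens $r_{ij}$ by about $hw_i$, whatever $j$ is, and changes $g_{kj}$ by about $h(w_1-w_k)$. It remains to compare masses. At first each group collects only its own true component. Within $S_1$, component $1$ is nearest and gets the largest share, so its leads grow. It soon holds nearly all of $\pi_1^*$, which is more than any other group has. From then on all its leads grow.

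\subsection{Stage 2}

\begin{lemma}\label{lm:stage2}
For $T\le t\le e^{d/100}/\eta$ and $k\ge2$, we have $\|\mu_k^{(t)}-\mu_k^{(T)}\|\le1$.
\end{lemma}

Component $1$ now receives almost all the mass. After $3/\eta$ further steps its leads exceed $\sqrt d/2$, and the other means move at speed $e^{-\Omega(d)}$. A single fitted mean cannot be close to two true means, which forces a large loss.

\begin{lemma}\label{lm:loss}
If $r_{kj}\ge\Delta/2$ for all $k\ge2$ and all $j$, then $\calL\ge(1-\pi_1^*)\Delta^2/20$.
\end{lemma}

\section{Conclusion}

The failure of gradient EM below separation $\sqrt d$ can be read off from the distances between fitted and true means. This shortens the proof of the theorem of \cite{zhang} and removes the factor $d^\epsilon$ from it. We have not optimized the powers of $N$. Like the original, our argument needs a unique heaviest component and needs $n$ to be at most a small power of $d$. It does not address the questions raised in \cite{zhang} about balanced mixtures and heavier over-parameterization.

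\appendix

\section{Further Preliminaries}

This appendix proves the three estimates for a single iteration. Recall that $\mu_1^*=0$, so $r_{i1}=\|\mu_i\|$.

\begin{lemma}[Speed is proportional to mass]\label{lm:move}
For all $i,j$:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $|r_{ij}'-(1-\eta w_i)r_{ij}|\le2\eta\Delta$;
\item if $\|\mu_i\|\le1.5\sqrt d$, then $\|\mu_i'-\mu_i\|\le2h\sqrt{w_i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:alg},
\[
\mu_i'-\mu_j^*=(1-\eta w_i)(\mu_i-\mu_j^*)+\eta v,\qquad v:=\E_{p^*}[\psi_i(x)(x-\mu_j^*)].
\]
For a unit vector $u$, Cauchy--Schwarz gives
\[
\langle u,v\rangle^2\le\E_{p^*}[\psi_i^2]\;\E_{p^*}[\langle u,x-\mu_j^*\rangle^2]\le w_i(\Delta^2+1).
\]
Hence $\|v\|\le2\Delta\sqrt{w_i}$, which proves (a). Taking $j=1$ gives $\|\mu_i'-\mu_i\|\le\eta\sqrt{w_i}\,(\|\mu_i\|+2\Delta)$, which proves (b).
\end{proof}

\begin{lemma}[A distant mean receives little]\label{lm:far}
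If $\pi_i\ge1/N$ and $r_{kj}\ge r_{ij}+g$ with $g>0$, then $w_{kj}\le Ne^{-g^2/8}$. In particular, $w_{kj}\le N^{-6}$ if $g\ge N$.
\end{lemma}

\begin{proof}
Let $R=r_{kj}+r_{ij}$ and $\Lambda=\phi(\mu_k;x)/\phi(\mu_i;x)$, where $x\sim\calN(\mu_j^*,I_d)$. Then $\log\Lambda$ is Gaussian, with mean $(r_{ij}^2-r_{kj}^2)/2\le-gR/2$ and variance $\|\mu_k-\mu_i\|^2\le R^2$. For $\theta=g/(2R)\in(0,1)$ we have $\psi_k\le\min\{1,N\Lambda\}\le N\Lambda^\theta$. Therefore
\[
w_{kj}\le N\exp(-\theta gR/2+\theta^2R^2/2)=Ne^{-g^2/8}.\qedhere
\]
\end{proof}

Let $G$ be the $n\times n$ matrix with entries $G_{ik}=\langle\mu_i,\mu_k\rangle/d$.

\begin{lemma}[The nearest mean receives strictly more]\label{lm:near}
Suppose that $\|G-I_n\|_F\le\gamma$, $\pi_1\ge1/N$, and $g_{k1}\ge N^{-3}$ for all $k\ge2$. Then $w_{11}-w_{k1}\ge3\gamma/\rho$ for all $k\ge2$.
\end{lemma}

\begin{proof}
For $x\sim\calN(0,I_d)$, put
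\[
b_i=\frac{\log\pi_i-\|\mu_i\|^2/2}{\sqrt d},\qquad
y_i=b_i+\frac{\langle\mu_i,x\rangle}{\sqrt d},\qquad
f(y)=\frac{e^{\sqrt d\,y_1}-e^{\sqrt d\,y_k}}{\sum_ie^{\sqrt d\,y_i}}.
\]
Then $y\sim\calN(b,G)$ and $\psi_1(x)-\psi_k(x)=f(y)$. Since $\|\mu_1\|\ge0.9\sqrt d$,
\[
b_1-b_i\ge\frac{N^{-3}\|\mu_1\|-\log N}{\sqrt d}\ge\frac1{2N^3}\qquad(i\ge2).
\]

We first replace $G$ by $I_n$. The eigenvalues $\lambda_i$ of $G$ are at least $1/2$, so
\[
2D_{KL}\big(\calN(b,G)\,\Vert\,\calN(b,I_n)\big)=\sum_i(\lambda_i-1-\log\lambda_i)\le\sum_i(\lambda_i-1)^2\le\gamma^2.
\]
Pinsker's inequality states that $\int|q-\tilde q|\le\sqrt{2D_{KL}(q\Vert\tilde q)}$ for probability densities $q,\tilde q$. As $|f|\le1$, the replacement changes $\E f$ by at most $\gamma$. So it suffices to prove $\E f(y)\ge4\gamma/\rho$ for $y=b+\xi$, where $\xi\sim\calN(0,I_n)$.

Exchanging $y_1$ and $y_k$ changes the sign of $f$ and multiplies the density of $y$ by $e^{-(b_1-b_k)(y_1-y_k)}$. Hence
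\[
\E f(y)=\E\Big[f(y)\big(1-e^{-(b_1-b_k)(y_1-y_k)}\big)\one\{y_1>y_k\}\Big],
\]
and the integrand on the right is nonnegative. Consider the event $A=\{y_1\ge y_i+1\text{ for all }i\ge2\}$. On $A$, the first factor is at least $1-ne^{-\sqrt d}\ge1/2$, and the second is at least $1/(4N^3)$.

Finally, $b+e_1+\xi$ lies in $A$ whenever $\xi_1$ is the largest coordinate of $\xi$. A change of measure and Cauchy--Schwarz give
\[
\frac1n\le\Pr[b+e_1+\xi\in A]=\E\big[e^{\xi_1-1/2}\,\one\{y\in A\}\big]\le\sqrt{e\Pr[y\in A]}.
\]
Thus $\E f(y)\ge1/(8en^2N^3)\ge4\gamma/\rho$, where the last step uses $n=\rho N/100$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Initialization Analysis}

\begin{proof}[Proof of Lemma~\ref{lm:init}]
Item (I1) fails with probability at most $me^{-n\pi^*_{\min}}\le m^{-2}$. Given the groups, the $z_i$ are independent standard Gaussian vectors.

The variable $\langle z_i,z_k\rangle$ has mean $d\,\one\{i=k\}$, and $r_{ij}^2$ has mean $d+\Delta^2\one\{i\notin S_j\}$. There are at most $2n^2$ such variables, each with variance at most $2d+4\Delta^2\le6d$. By Chebyshev's inequality, all lie within $N^2\sqrt d$ of their means, except with probability $12n^2/N^4\le1/(2N)$. This gives (I2). It also gives (I3), because $|r-\sqrt a|\le|r^2-a|/\sqrt d$ for $r\ge0$ and $a\ge d$.

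The density $q(r)\propto r^{d-1}e^{-r^2/2}$ of $\|z_i\|$ is largest at $r_0=\sqrt{d-1}$, and $(\log q)''\ge-2$ on $[r_0,\infty)$. So $1\ge q(r_0)\int_0^\infty e^{-u^2}du$, and $q\le2$ everywhere. Hence some two of the norms $\|z_i\|$ are within $N^{-3}$ of each other with probability at most $\binom n2\cdot4N^{-3}\le1/(2N)$. Otherwise, giving the label $1$ to the member of $S_1$ with the smallest $\|z_i\|$ yields (I4).

The total failure probability is at most $m^{-2}+1/N\le1/m$.
\end{proof}

\subsection{Stage 1 Analysis}

\begin{proof}[Proof of Lemma~\ref{lm:stage1}]
Throughout, $t\le T$, so $ht\le\Delta$.

\medskip\noindent\textbf{Step 1: the means move little.}
By induction on $t$,
\begin{equation}\label{eq:little}
\|\mu_i-\mu_i^{(0)}\|\le2ht,\qquad |r_{ij}-\sqrt d|\le3\Delta.
\end{equation}
Indeed, the first bound and (I3) give the second. The second lets us apply Lemma~\ref{lm:move}(b), which gives the first at time $t+1$.

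It follows that $\|\mu_i-z_i\|\le3\Delta$. By (I2), the $(i,k)$ entry of $G-I_n$ has absolute value at most
\[
\frac{3\Delta(\|\mu_k\|+\|z_i\|)+N^2\sqrt d}{d}\le10N^{-7},
\]
so $\|G-I_n\|_F\le\gamma$. Also, Lemma~\ref{lm:move}(a) and \eqref{eq:little} give $|r_{ij}'-r_{ij}+hw_i|\le5\eta\Delta\le\gamma h/2$. Hence
\begin{equation}\label{eq:leadstep}
g_{kj}'\ge g_{kj}+h(w_1-w_k-\gamma).
\end{equation}

\medskip\noindent\textbf{Step 2: at first, each group keeps its own true component.}
We claim that
\begin{equation}\label{eq:home}
w_{kj}\le N^{-6}\qquad\text{whenever }k\notin S_j\text{ and }ht\le N^{12}.
\end{equation}
For such $k,t$ and any $i\in S_j$, (I3) and \eqref{eq:little} give $r_{kj}-r_{ij}\ge H-2N^2-4N^{12}\ge N$. By Lemma~\ref{lm:far}, the claim holds at time $t$ if some $i\in S_j$ has $\pi_i\ge1/N$. At time $0$ there is such an $i$ by (I1). If the claim holds at time $t$, then an index $i$ with $w_{ij}\ge1/n$ must lie in $S_j$. It has $\pi_i'\ge\pi_j^*/n\ge1/N$, so it serves at time $t+1$.

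\medskip\noindent\textbf{Step 3: component $1$ pulls ahead.}
We prove by induction on $t$ that
\begin{equation}\label{eq:race}
w_1\ge1/N,\qquad\text{and}\qquad
w_1-w_k\ge2\gamma\quad\text{for each }k\ge2\text{ such that }k\in S_1\text{ or }ht\ge N^6.
\end{equation}
Assume this at all times before $t$. Then $\pi_1\ge1/N$ at time $t$; for $t=0$ this holds because $\pi_1=1/n$.

By \eqref{eq:leadstep}, each earlier step covered by \eqref{eq:race} added at least $\gamma h$ to $g_{kj}$. Uncovered steps occur only for $k\notin S_1$. There are at most $N^6/h+1$ of them, and each added at least $\gamma h-2h$. Thus
\[
g_{kj}\ge g_{kj}^{(0)}+\gamma ht-3N^6\,\one\{k\notin S_1\}.
\]
Substituting the initial leads from (I3) and (I4), and using $H\ge N^{13}$, we get for all $k\ge2$
\begin{equation}\label{eq:leads}
g_{kj}\ge\gamma ht+
\begin{cases}
N^{-3}&\text{if }j=1,\\
-4N^6&\text{if }k\notin S_j,\\
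-2H&\text{in all cases.}
\end{cases}
\end{equation}

We next note that $w_{kj}\le N^{-6}$ whenever $k\ge2$ and $k\notin S_j$. For $ht\le N^{12}$ this is \eqref{eq:home}. For $ht>N^{12}$ it follows from Lemma~\ref{lm:far}, since \eqref{eq:leads} gives $g_{kj}\ge N^7-4N^6\ge N$. Consequently,
\begin{equation}\label{eq:mass}
w_1-w_k\ge\pi_1^*w_{11}-\pi_j^*w_{kj}-N^{-6}\qquad(k\ge2,\ k\in S_j).
\end{equation}

By Step 1 and the first case of \eqref{eq:leads}, Lemma~\ref{lm:near} applies. We can now verify \eqref{eq:race} at time $t$.
\begin{itemize}
\item By Lemma~\ref{lm:near}, $w_{11}$ is the largest of the shares $w_{i1}$. So $w_1\ge\pi_1^*/n\ge1/N$.
\item Let $k\in S_1\setminus\{1\}$. Lemma~\ref{lm:near} and \eqref{eq:mass} give $w_1-w_k\ge3\gamma-N^{-6}\ge2\gamma$.
\item Let $k\in S_j$ with $j\ne1$, and let $ht\ge N^6$. By \eqref{eq:leads}, all leads at $\mu_1^*$ are at least $N$, so $w_{11}\ge1-nN^{-6}$ by Lemma~\ref{lm:far}. Then \eqref{eq:mass} gives $w_1-w_k\ge\pi_1^*-\pi_j^*-(n+1)N^{-6}\ge\rho-\gamma\ge2\gamma$.
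\end{itemize}

This completes the induction. At time $T$ we have $\pi_1\ge1/N$, and the last case of \eqref{eq:leads} gives
\[
g_{kj}\ge\gamma(\Delta-1)-2H\ge\gamma\Delta/2\ge2d^{1/4}.\qedhere
\]
\end{proof}

\subsection{Stage 2 Analysis}

\begin{proof}[Proof of Lemma~\ref{lm:stage2}]
We show by induction on $t\ge T$ that, for all $k\ge2$ and all $j$,
\[
\pi_1\ge1/N,\qquad
r_{1j}-4\Delta\le(1-\eta/2)^{t-T}\big(r_{1j}^{(T)}-4\Delta\big),\qquad
\|\mu_k-\mu_k^{(T)}\|\le1.
\]
These hold at $T$ by Lemma~\ref{lm:stage1}. Suppose they hold at all times $u\in[T,t]$, where $t+1\le e^{d/100}/\eta$.

At each such time $r_{1j}\le r_{1j}^{(T)}$, so all leads are at least $2d^{1/4}-1\ge d^{1/4}$. If $u\ge T+3/\eta$, then $r_{1j}\le4\Delta+e^{-3/2}\sqrt d\le\sqrt d/4$, while $r_{kj}\ge\sqrt d-3\Delta-1$. In that case all leads are at least $\sqrt d/2$. Lemma~\ref{lm:far} therefore gives, for $k\ge2$,
\[
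w_k^{(u)}\le Ne^{-\sqrt d/8},\qquad\text{and}\qquad
w_k^{(u)}\le Ne^{-d/32}\quad\text{if }u\ge T+3/\eta.
\]
In particular $\pi_1'=w_1\ge1/2$, which is the first claim at time $t+1$. Lemma~\ref{lm:move}(a) then gives $r_{1j}'-4\Delta\le(1-\eta/2)(r_{1j}-4\Delta)$, which yields the second. For the third, at most $4/\eta$ of the times $u$ precede $T+3/\eta$, so by Lemma~\ref{lm:move}(b),
\[
\|\mu_k'-\mu_k^{(T)}\|\le\sum_{u=T}^t2\eta\sqrt{d\,w_k^{(u)}}
\le2\sqrt{Nd}\,\Big(4e^{-\sqrt d/16}+e^{d/100-d/64}\Big)\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:loss}]
Write $\phi_j^*=\phi(\mu_j^*;\cdot)$. Completing the square gives $\int\sqrt{\phi(\mu_i;\cdot)\,\phi_j^*}=e^{-r_{ij}^2/8}$. By Jensen's inequality and subadditivity of the square root,
\[
D_{KL}(\phi_j^*\Vert p)\ge-2\log\int\sqrt{p\,\phi_j^*}
\ge-2\log\sum_i\sqrt{\pi_i}\,e^{-r_{ij}^2/8}
\ge\frac14\min_ir_{ij}^2-\log n.
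\]
At most one $j$ has $r_{1j}<\Delta/2$. The other true components have total weight at least $1-\pi_1^*$, and each has $\min_ir_{ij}\ge\Delta/2$. Using $p^*\ge\pi_j^*\phi_j^*$, we conclude that
\[
\calL\ge\sum_j\pi_j^*\big(\log\pi_j^*+D_{KL}(\phi_j^*\Vert p)\big)
\ge\frac{(1-\pi_1^*)\Delta^2}{16}-\log(mn)
\ge\frac{(1-\pi_1^*)\Delta^2}{20}.
\]
The last step uses $1-\pi_1^*\ge\rho\ge1/N$ and $\Delta\ge N^7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The event of Lemma~\ref{lm:init} has probability at least $1-1/m$. On this event, Lemmas~\ref{lm:stage1} and~\ref{lm:stage2} give $r_{kj}\ge\sqrt d-3\Delta-1\ge\Delta/2$ for all $k\ge2$, all $j$ and all $t\le e^{d/100}/\eta$. Lemma~\ref{lm:loss} then bounds the loss at each of these times.
\end{proof}

\end{document}
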